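# The Exact Trade-off Between Vanishing Gradients and Model Oscillation in Dual-Objective GANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual-objective generative adversarial networks (GANs), such as $(\alpha_D,\alpha_G)$-GANs, give the generator (G) and the discriminator (D) different classification losses in order to avoid both vanishing gradients and model oscillation. We determine how far this is possible when D is optimal within its class at every instant. Let $\kappa$ bound the condition number of the Jacobian of G. We prove that a generator loss can amplify the relative gradient of rejected samples, compared with the zero-sum game, by any factor below $\left(\frac{\kappa+1}{\kappa-1}\right)^2$ without creating a periodic orbit, and by no larger factor. Hence a loss that excludes oscillation must have gradients that vanish as fast as those of the saturating vanilla GAN. The lower bound uses a single problem, with two parameters per player, for all symmetric strictly convex discriminator losses and all generator losses. For $(\alpha_D,\alpha_G)$-GANs with logits in $(-Q,Q)$, oscillation is possible if and only if $\kappa\tanh(\gamma Q/4)>1$, where $\gamma=|1/\alpha_D-1/\alpha_G|$ in the saturating version and $\gamma=1/\alpha_D+1/\alpha_G$ in the non-saturating one. Finally, we give a Gaussian problem on which, for all $\alpha_D\le1$, the single-objective GAN learns the real distribution while every non-saturating version cycles far from it.

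## I. Introduction

A generative adversarial network (GAN) [1] trains a generator G, which maps noise $Z\sim P_Z$ to a sample $G_\theta(Z)$, against a discriminator D, which assigns to a point $x$ a probability $D_\omega(x)$ of having come from the real distribution $P_r$. Welfert, Kurri, Otstot and Sankar [2] express each player's objective through a class probability estimation (CPE) loss $\ell$,

$$V_\ell(\theta,\omega)=\mathbb E_{X\sim P_r}[-\ell(1,D_\omega(X))]+\mathbb E_{Z\sim P_Z}[-\ell(0,D_\omega(G_\theta(Z)))],$$

and allow the players to use different losses $\ell_D$ and $\ell_G$. Their main example is the $(\alpha_D,\alpha_G)$-GAN, which has a saturating and a non-saturating (NS) version. It is built from the $\alpha$-loss

$$\ell_\alpha(1,\hat y)=\ell_\alpha(0,1-\hat y)=\frac{\alpha}{\alpha-1}\left(1-\hat y^{1-1/\alpha}\right),$$

extended by continuity to $\alpha=1$ and $\alpha=\infty$.

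Two of the instabilities that this design targets concern us here. Gradients *vanish* when samples that D rejects confidently receive almost no signal. The model *oscillates* when G keeps moving without settling. The gradient analysis in [2, Theorem 12] shows that, when D is optimal among all functions, tuning the losses rescales the gradient at each generated sample without changing its direction. This suggests that a good rescaling could remove both problems.

We show that, in the worst case, no rescaling does. Generated samples share the parameters $\theta$, so unequal rescaling turns the gradient in parameter space. When D has limited capacity, this can create a periodic orbit, and we find the exact amount of rescaling at which it becomes possible.

### A. Our Contributions

Let $\kappa$ bound the condition number of the Jacobian of G, and for $\kappa>1$ put

$$\tau=\frac{\kappa+1}{\kappa-1}.$$

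**The threshold for oscillation:**

- If the rescaling factors differ by a ratio less than $\tau^2$, then the optimal value of D decreases during training, for any data and any discriminator class (Theorem 1).
- For every pair of losses, any larger ratio admits a problem on which training approaches a periodic orbit (Theorem 2). This gives a necessary and sufficient condition for all $(\alpha_D,\alpha_G)\in(0,\infty]^2$ (Corollary 1).

**The limits of tuning:**

- We construct one problem, independent of the losses, on which every single-objective GAN converges and every non-saturating GAN oscillates, provided $\ell_D$ is symmetric and strictly convex in the logit. Under simultaneous gradient training, its equilibrium is unstable for every ratio of learning rates (Theorem 3).
- We deduce that $\tau^2$ is the exact limit on how much a generator loss can amplify vanishing gradients while excluding oscillation (Corollary 2).
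- We show that oscillation also occurs with Gaussian data, ordinary logistic regression for D, and a generator that can represent $P_r$ (Theorem 4).

### B. Related Work

The closest positive results assume an unrestricted discriminator. Shannon *et al.* [3] show that NS training is then gradient descent on an $f$-divergence. They also point out that the saturating and NS parameter gradients need not be aligned. Yi *et al.* [4] extend the gradient-flow picture to all strictly monotone generator losses. Our results show what remains of this stability when the discriminator class is arbitrary. Training against an optimal discriminator in zero-sum GANs is studied in [5], [6], and the coupling of generated samples through the generator's tangent kernel in [7].

Cycles are well known in zero-sum games when the maximizing player moves at finite speed [8], [9]; recent examples satisfy Polyak–Łojasiewicz conditions [10], [11]. An exact best response removes those cycles. For general-sum games, Mazumdar *et al.* [12] show that gradient play can avoid Nash equilibria, and Letcher [13] constructs a game on which a broad class of algorithms fails to converge. These constructions are free to choose the payoffs. In ours the losses are prescribed, the game is a GAN, D responds exactly, and the lower bound meets a matching positive result. We know of no earlier threshold of this kind.

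The proof of Theorem 1 combines two classical ingredients. One is Danskin's envelope argument [14]. The other is the fact, going back to Strang [15], that $AB+BA$ is positive definite when $A$ and $B$ are positive definite with condition numbers satisfying $(\sqrt{\kappa_A}-1)(\sqrt{\kappa_B}-1)<2$. Our main work is to show that GANs attain this algebraic threshold through actual periodic orbits, and do so on a problem that does not depend on the losses.

Section II fixes the setting. Section III gives the threshold, Section IV the trade-off, and Section V some numerical values. Full proofs of the theorems are in Appendices A–E.

## II. Preliminaries: Losses and Training Dynamics

### A. Background on Dual-objective GANs

Write $D_\omega=\sigma(f_\omega)$, where $\sigma$ is the sigmoid and $f_\omega:\mathbb R^d\to\mathbb R$ is the *logit*. With $\phi(t)=-\ell_D(1,\sigma(t))$ and $\psi(t)=-\ell_D(0,\sigma(t))$, the discriminator maximizes

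$$V(\theta,\omega)=\mathbb E_{X\sim P_r}\,\phi(f_\omega(X))+\mathbb E\,\psi(f_\omega(G_\theta(Z))).$$

The generator descends $\mathbb E\,\psi_G(f_\omega(G_\theta(Z)))$. Here $\psi_G(t)=-\ell_G(0,\sigma(t))$ in the saturating version and $\psi_G(t)=\ell_G(1,\sigma(t))$ in the NS version. We assume throughout that these functions are smooth and that

$$\phi'>0,\qquad a:=-\psi'>0,\qquad b:=-\psi_G'>0 .$$

The *rescaling factor* is $c=b/a$. The single-objective GAN is the case $b=a$. For $\alpha$-losses,

$$a(t)=\sigma'(t)\,\sigma(-t)^{-1/\alpha_D},\qquad b(t)=\begin{cases}\sigma'(t)\,\sigma(-t)^{-1/\alpha_G}&\text{(saturating)},\\ \sigma'(t)\,\sigma(t)^{-1/\alpha_G}&\text{(NS)}.\end{cases}\tag{1}$$

### B. Training with an Optimal Discriminator

A *problem* consists of $P_r$, $P_Z$, a generator smooth in $\theta\in\mathbb R^{n_g}$, and logits $f_\omega(x)$ smooth in $(\omega,x)$, with $\omega$ in a closed set $\Omega\subseteq\mathbb R^{n_d}$. We require that $V$ be finite, and that its maximizers in $\omega$ exist and stay bounded when $\theta$ does. Put

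$$\Phi(\theta)=\max_{\omega\in\Omega}V(\theta,\omega).$$

Up to a constant, this is the loss-inclusive neural net divergence of [2].

As in the gradient analysis of [2], D is optimal at every instant and is held fixed while the gradient of G is computed. In continuous time $s$,

$$\dot\theta=F(\theta,\omega):=\mathbb E\big[b(f_\omega(G_\theta(Z)))\,\nabla_\theta f_\omega(G_\theta(Z))\big],\qquad \omega\in\arg\max_{\Omega}V(\theta,\cdot).\tag{2}$$

A *trajectory* is a locally absolutely continuous curve satisfying (2) for almost every $s$. A *periodic orbit* is a nonconstant periodic trajectory. A trajectory *approaches* a periodic orbit if that orbit is its forward limit set.

Suppose that $Z$ takes finitely many values $z_1,\dots,z_m$ with probabilities $q_j>0$, as it does when a fixed noise sample is used. Let $J(\theta)$ be the $md\times n_g$ matrix that stacks the blocks $\sqrt{q_j}\,\partial_\theta G_\theta(z_j)$. The problem has *condition number at most* $\kappa$ if, for every $\theta$, the matrix $J(\theta)$ has full row rank and the ratio of its extreme singular values is at most $\kappa$. The value $\kappa=1$ describes samples that move independently of each other.

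## III. A Sharp Threshold for Model Oscillation

We begin with the positive result.

**Theorem 1.** *Consider a trajectory of a problem with condition number at most $\kappa$. At time $s$, let $t_j=f_\omega(G_\theta(z_j))$ and*

$$\Delta=\max_{i,j}\log\frac{c(t_i)}{c(t_j)},\qquad \chi=\kappa\tanh\frac{\Delta}{4}.$$

*For almost every $s$ at which $\chi<1$,*

$$\frac{d}{ds}\Phi(\theta)\le-\frac{1-\chi^2}{1+\chi^2}\,\|\nabla_\theta V(\theta,\omega)\|\,\|\dot\theta\|,\tag{3}$$

*and the right side is negative unless $\dot\theta=0$. In particular, a trajectory on which $\chi<1$ at all times is not a periodic orbit.*

*Proof sketch.* The rescaling turns the vector of sample gradients by an angle controlled by $\Delta$. The Jacobian can widen that angle, but not to $\pi/2$. See Appendix A.

For $\kappa>1$, the condition $\chi<1$ is the same as $e^\Delta<\tau^2$. This constant cannot be improved for any pair of losses.

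**Theorem 2.** *Let $\kappa>1$, and let $I$ be an open interval containing points $B_1,B_2$ with $c(B_2)>\tau^2c(B_1)$. There is a problem with $d=1$, a two-parameter linear generator of condition number $\kappa$, a one-parameter discriminator with logits in $I$, and a compact neighborhood $\Theta$ of $\theta=0$, such that:*

**(a)** *the optimal discriminator is unique on $\Theta$, and the single-objective GAN converges to $0$ from every point of $\Theta$;*

**(b)** *the dual-objective GAN approaches a periodic orbit from every point of $\Theta\setminus\{0\}$.*

*Proof sketch.* We place two generated samples at logits near $B_1$ and $B_2$. The one parameter of D measures their displacement in the extremal direction for Theorem 1. The only equilibrium then repels while $\Theta$ traps the flow, and the Poincaré–Bendixson theorem applies. See Appendices B and C.

We now specialize to $\alpha$-loss. Define

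$$\gamma=\left|\frac1{\alpha_D}-\frac1{\alpha_G}\right|\ \ \text{(saturating)},\qquad \gamma=\frac1{\alpha_D}+\frac1{\alpha_G}\ \ \text{(NS)}.$$

**Corollary 1.** *Let $(\alpha_D,\alpha_G)\in(0,\infty]^2$, $1\le\kappa<\infty$ and $0<Q<\infty$. The $(\alpha_D,\alpha_G)$-GAN has a periodic orbit on some problem with condition number at most $\kappa$ and logits in $(-Q,Q)$ if and only if*

$$\kappa\tanh\frac{\gamma Q}{4}>1.\tag{4}$$

*Proof.* If $\gamma=0$, then $c$ is constant and Theorem 1 applies. Otherwise $c$ is strictly monotone by (1). Since $\sigma(Q)/\sigma(-Q)=e^Q$, we have $|\log c(Q)-\log c(-Q)|=\gamma Q$. Thus $\Delta<\gamma Q$ at all times, and Theorem 1 applies when (4) fails. When (4) holds, $\kappa>1$ and $e^{\gamma Q}>\tau^2$, so Theorem 2 applies with $B_1,B_2$ near the endpoints of $(-Q,Q)$. ∎

**Remark 1.** The NS vanilla GAN has $\gamma=2$, and $\tanh(Q/2)=2\sigma(Q)-1$. Oscillation is therefore excluded when $|D_\omega-\tfrac12|<\tfrac1{2\kappa}$, and no larger radius suffices. This makes precise the intuition in [2] that a less confident discriminator stabilizes training.

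## IV. Vanishing Gradients Versus Model Oscillation

The problem in Theorem 2 is tailored to the losses, and its discriminator is forced to be confident. We now remove both features.

### A. One Problem for All Losses

Call $\ell_D$ *standard* if $\psi(t)=\phi(-t)$, $\phi\le0$ and $\phi''<0$. That is, the loss is symmetric, nonnegative, and has positive curvature in the logit. This includes $\alpha$-loss for all $\alpha_D\le1$, the range recommended in [2]. For a standard loss $\phi'(t)\to0$ as $t\to\infty$, so

$$\Lambda(t)=\log\frac{\phi'(-t)}{\phi'(t)}$$

is an odd increasing bijection of $\mathbb R$. The unrestricted optimal logit is $t=\Lambda^{-1}(\log(p_r/p_{G_\theta}))$.

At this logit, the gradient of the generator's loss at a sample is $-\nabla_x\log(p_r/p_{G_\theta})$ times the scalar $b(t)/\Lambda'(t)$. For $\alpha$-losses this is the gradient scalar of [2, Theorem 12]. We compare its values at a rejected sample, where $p_r/p_{G_\theta}=e^{-L}$, and an accepted sample, where $p_r/p_{G_\theta}=e^{L}$. Since $\Lambda'$ is even, their ratio is

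$$S(L)=\frac{b(-B)}{b(B)},\qquad B=\Lambda^{-1}(L).$$

This ratio measures vanishing gradients independently of the learning rate.

Every single-objective GAN with a standard loss has $S(L)=e^{-L}$. For $(\alpha_D,\alpha_G)$-GANs we have $B=\alpha_DL$, so $S(L)=e^{-L\alpha_D/\alpha_G}$ in the saturating version and $S(L)=e^{L\alpha_D/\alpha_G}$ in the NS version. Any convex $\psi_G$ has $S(L)\ge1$.

**Theorem 3.** *For every $\kappa>1$ and $L>0$, there is a problem with $d=1$, a two-parameter linear generator of condition number $\kappa$, and an unconstrained logistic discriminator $f_w=w_0g_0+w_1g_1$ on two smooth features, together with a compact neighborhood $\Theta$ of $\theta=0$, such that the following hold for every standard $\ell_D$ and every generator loss.*

**(a)** *The optimal discriminator is unique. If $b=a$, every trajectory starting in $\Theta$ converges to $0$.*

**(b)** *If $S(L)>\tau^2e^{-L}$, every trajectory starting in $\Theta\setminus\{0\}$ approaches a periodic orbit.*

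**(c)** *If $S(L)>\tau^2e^{-L}$, then for every $\eta>0$ the simultaneous gradient flow $\dot\theta=F(\theta,w)$, $\dot w=\eta\nabla_wV(\theta,w)$ has exactly one equilibrium in $\Theta\times\mathbb R^2$, and its linearization there has a positive real eigenvalue.*

*Proof sketch.* The real data form two clusters with mass ratio $e^L$, and the generator gives them the reversed masses. One feature identifies the cluster, so at equilibrium D chooses the logits $\pm B$ that its own loss prescribes for these masses. The other feature couples the positions of the two generated samples. The key step is a bound on the best response that holds for all standard losses at once. See Appendix D.

As soon as $e^L>\tau^2$, this one problem makes every generator loss with $S(L)\ge1$ oscillate. That includes all NS $(\alpha_D,\alpha_G)$-GANs with $\alpha_D\le1$. More generally, we obtain the exact trade-off.

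**Corollary 2.** *Fix a standard $\ell_D$ and $\kappa>1$. Call a generator loss safe if no problem with condition number at most $\kappa$ has a periodic orbit. For every $L>0$,*

$$\sup_{\text{safe generator losses}}S(L)=\left(\frac{\kappa+1}{\kappa-1}\right)^2e^{-L}.$$

*Proof.* Theorem 3(b) gives the upper bound. For the lower bound, fix $0<\Delta_0<2\log\tau$ and a smooth $h:\mathbb R\to[0,\Delta_0]$ with $h(-B)=\Delta_0$ and $h(B)=0$. The generator loss with $b=ae^{h}$ is safe by Theorem 1, and it has $S(L)=e^{\Delta_0-L}$. ∎

A safe loss thus improves on the saturating vanilla GAN by at most a constant factor. It cannot slow the exponential decay in $L$.

### B. A Gaussian Example

In Theorems 2 and 3 the generator cannot represent $P_r$, and the periodic orbits may be small. Neither property is needed for oscillation. The next example has continuous noise, and we impose no bound on its conditioning.

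**Theorem 4.** *Let $P_r=P_Z=\mathcal N(0,I_4)$, and let $f_\omega$ range over all affine functions on $\mathbb R^4$. For every $R>1$ there is a smooth family $G_\theta(z)=A(\theta)z+\mu(\theta)$, $\theta\in\mathbb R^2$, with $G_0(z)=z$ and $\|\mu(\theta)\|=\|\theta\|^2$, such that for every $\alpha_D\in(0,1]$:*

**(a)** *the single-objective $\alpha_D$-GAN converges to $\theta=0$, and hence to $P_r$, from every initialization;*

**(b)** *for every $\alpha_G\in(0,\infty]$ and every initialization with $\|\mu(\theta)\|\ge1/R$, the NS $(\alpha_D,\alpha_G)$-GAN approaches a periodic orbit on which $\|\mu(\theta)\|>R$.*

*Proof sketch.* We shear the generated Gaussian parallel to the decision boundary of D. This changes neither the optimal affine discriminator nor the single-objective gradient, but it adds a term of our choice to the NS gradient. See Appendix E.

## V. Illustration of Results

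To represent density ratios between $e^{-L}$ and $e^{L}$, a discriminator trained with $\alpha_D$-loss needs the logit range $Q=\alpha_DL$. By Corollary 1, oscillation is excluded on this range exactly when

$$L\le\frac{2\log\tau}{|1\mp\alpha_D/\alpha_G|},$$

with the minus sign for the saturating version and the plus sign for the NS version. Table I evaluates this bound for several settings, most of them taken from the experiments in [2].

**Table I.** Largest density ratio $e^L$ for which oscillation is excluded.

| GAN | $S(L)$ | Largest $e^L$ | Value at $\kappa=3$ |
|---|---|---|---|
| NS $(1,1)$ | $e^{L}$ | $\tau$ | 2 |
| NS $(0.6,1)$ | $e^{0.6L}$ | $\tau^{5/4}$ | 2.38 |
| NS $(0.5,1.2)$ | $e^{5L/12}$ | $\tau^{24/17}$ | 2.66 |
| NS $(1,\infty)$ | $1$ | $\tau^{2}$ | 4 |
| Saturating $(0.2,1)$ | $e^{-0.2L}$ | $\tau^{5/2}$ | 5.66 |
| Single-objective | $e^{-L}$ | $\infty$ | $\infty$ |

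The table supports the direction of tuning proposed in [2] for NS GANs: lowering $\alpha_D$ or raising $\alpha_G$ enlarges the range. It also shows where the gain ends. Tuning at most doubles the admissible $L$. By Theorem 3, once $L>2\log\tau$, every standard $\ell_D$ paired with any generator loss having $S(L)\ge1$ can oscillate.

## VI. Conclusion

We have found the exact amount by which the generator's loss may depart from the discriminator's before training against an optimal discriminator can oscillate. It depends only on the conditioning of the generator, and for $\kappa>1$ it is too small to stop gradients from vanishing exponentially.

These are worst-case results in continuous time, so they do not conflict with the empirical gains reported in [2]. The positive result also needs a Jacobian of full row rank, and hence an overparameterized generator. Our lower bounds show that a general stability guarantee for non-saturating losses must use information beyond the losses, such as the data, the discriminator class, or a preconditioner for the generator.

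## Appendix A: Proof of Theorem 1

The maximizers are locally bounded and $V$ depends on $\theta$ through a finite smooth sum, so $\Phi$ is locally Lipschitz. Hence $\Phi(\theta(s))$ is locally absolutely continuous.

Fix a time $s$ at which $\theta$ and $\Phi\circ\theta$ are differentiable and (2) holds with a maximizer $\omega$. The function $s'\mapsto\Phi(\theta(s'))-V(\theta(s'),\omega)$ is nonnegative and vanishes at $s$. Therefore

$$\frac{d}{ds}\Phi(\theta)=\langle\nabla_\theta V,\dot\theta\rangle .$$

Let $u\in\mathbb R^{md}$ have blocks $\sqrt{q_j}\,a(t_j)\nabla_xf_\omega(G_\theta(z_j))$, and let $C$ be block diagonal with blocks $c(t_j)I_d$. Then

$$\nabla_\theta V=-J^{\mathsf T}u,\qquad\dot\theta=J^{\mathsf T}Cu.$$

Both vectors vanish if $u=0$. Otherwise both are nonzero, because $J^{\mathsf T}$ is injective. Assume $u\neq0$.

We now follow the usual route to the Kantorovich and Wielandt inequalities. Let $c_-$ and $c_+=e^\Delta c_-$ be the extreme eigenvalues of $C$. From $(c_+I-C)(C-c_-I)\succeq0$ we get

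$$(c_++c_-)\langle u,Cu\rangle\ge\|Cu\|^2+c_+c_-\|u\|^2\ge2\sqrt{c_+c_-}\,\|u\|\,\|Cu\|.$$

So the unit vectors $e=u/\|u\|$ and $e'=Cu/\|Cu\|$ satisfy $\langle e,e'\rangle\ge1/\cosh(\Delta/2)$. Equivalently,

$$\|e-e'\|\le\tanh(\Delta/4)\,\|e+e'\|.$$

Put $x=J^{\mathsf T}e$ and $x'=J^{\mathsf T}e'$. The bound on the condition number gives $\|x-x'\|\le\chi\|x+x'\|$. Squaring and using $\chi<1$,

$$2(1+\chi^2)\langle x,x'\rangle\ge(1-\chi^2)(\|x\|^2+\|x'\|^2)\ge2(1-\chi^2)\|x\|\,\|x'\|.$$

Multiplying by $\|u\|\,\|Cu\|$ proves (3). On a periodic orbit with $\chi<1$, integrating (3) over one period would give a strict decrease of $\Phi$, which is impossible. ∎

## Appendix B: A Planar System

This appendix contains the part common to Theorems 2 and 3. Given $\kappa>1$, set

$$k=\frac{\kappa^2-1}{\kappa^2+1}=\frac{2\tau}{1+\tau^2},\qquad\delta=\frac{\sqrt{1-k^2}}3,\qquad v=(v_1,v_2)=\delta^3\,(1,\,1/\tau).$$

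Choose unit vectors $n_1,n_2\in\mathbb R^2$ with $n_1\cdot n_2=-k$, and let $K$ be their Gram matrix. We use the coordinates $y_j=n_j\cdot\theta$ and define

$$\Theta=\big\{\theta:\ \|\theta\|^2\le1,\ \ \|\theta\|^2-y_j^2\le1-\delta^2\ \text{ for }j=1,2\big\}.$$

This is a compact neighborhood of $0$ on which $|y_j|\le1$.

**The generator.** Given probabilities $q_1,q_2$, let $z_j=n_j/\sqrt{q_j}$ and $G_\theta(z)=(\theta^\circ+\theta)\cdot z$ for a fixed vector $\theta^\circ$. Then $JJ^{\mathsf T}=K$ has eigenvalues $1\pm k$, so the condition number is $\sqrt{(1+k)/(1-k)}=\kappa$.

The two generated points are $x_j(y_j)$, where $x_j(y)=\theta^\circ\cdot z_j+y/\sqrt{q_j}$. We choose $\theta^\circ$ so that the intervals $x_1([-3,3])$ and $x_2([-3,3])$ are disjoint.

**Lemma 1.** *Let $\beta_1,\beta_2,\xi$ be smooth functions near $\Theta$, with $\beta_1,\beta_2>0$ on $\Theta$. Assume that*

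1. *$|\xi|<1$ on $\Theta$;*
2. *$\xi=-\lambda\,v\cdot y+O(\|y\|^2)$ as $y\to0$, for some $\lambda>0$;*
3. *at no point of $\Theta$ are $\xi,y_1,y_2$ all positive or all negative.*

*Then $\Theta$ is forward invariant under*

$$\dot\theta=\sum_{j=1}^2\beta_j(\theta)\,\big(v_j\xi(\theta)-y_j^3\big)\,n_j,\tag{5}$$

*and $0$ is the only equilibrium in $\Theta$. If (5) is a gradient flow, every trajectory in $\Theta$ converges to $0$. If $\beta_2(0)>\tau^2\beta_1(0)$, every trajectory starting in $\Theta\setminus\{0\}$ approaches a periodic orbit.*

*Proof.* Write $e_j=\beta_j(v_j\xi-y_j^3)$, so that $\dot\theta=e_1n_1+e_2n_2$ and $\dot y=Ke$.

*Invariance.* By condition 1, $e_jy_j<0$ whenever $|y_j|\ge\delta$. We check that, at a boundary point of $\Theta$, every active constraint function strictly decreases.

If $\|\theta\|=1$, the other two constraints force $|y_1|,|y_2|\ge\delta$. Hence $\frac d{ds}\|\theta\|^2=2(e_1y_1+e_2y_2)<0$.

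If $\|\theta\|^2-y_1^2=1-\delta^2$, then $|y_1|\le\delta$. The identity

$$\|\theta\|^2-y_1^2=\frac{(y_2+ky_1)^2}{1-k^2}$$

gives $|y_2+ky_1|=3\delta\sqrt{1-\delta^2}\ge2\delta$. Thus $|y_2|\ge\delta$, and $y_2$ has the sign of $y_2+ky_1$. The derivative $\frac d{ds}(y_2+ky_1)=(1-k^2)e_2$ has the opposite sign, as required. The constraint with $j=2$ is treated in the same way.

*Equilibria.* At an equilibrium, $y_j^3=v_j\xi$ for both $j$. Since $v_j>0$, condition 3 forces $y=0$. Conversely, $0$ is an equilibrium by condition 2. The limit set of a bounded gradient trajectory consists of equilibria, which proves the claim about gradient flows.

*The origin repels.* Assume $\beta_2(0)>\tau^2\beta_1(0)$, and put $M=K\operatorname{diag}(\beta_1(0),\beta_2(0))$. Then $\det M>0$. Using $1-k/\tau=k\tau-1=\frac{\tau^2-1}{\tau^2+1}$, we find

$$\Gamma:=-v^{\mathsf T}Mv=\delta^6\,\frac{\tau^2-1}{\tau^2+1}\left(\frac{\beta_2(0)}{\tau^2}-\beta_1(0)\right)>0.\tag{6}$$

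Write $y^3=(y_1^3,y_2^3)$. Near the origin,

$$\dot y=\xi Mv-My^3+O(|\xi|\,\|y\|+\|y\|^4).\tag{7}$$

Let $\bar v=(v_2,-v_1)$ and $\zeta=-\bar v^{\mathsf T}M^{-1}y$. Every invertible $2\times2$ matrix satisfies $\bar v^{\mathsf T}M^{-1}\bar v=v^{\mathsf T}Mv/\det M$. At the origin, the derivative of $\zeta$ in the direction $\bar v$ is therefore $\Gamma/\det M>0$, while that of $\xi$ is zero. Since $\nabla\xi(0)\neq0$, the pair $(\xi,\zeta)$ is a system of local coordinates, and

$$y=h\zeta\bar v+O(|\xi|+\zeta^2),\qquad h=\det M/\Gamma>0.$$

Substituting into (7), and using $\nabla_y\xi=-\lambda v+O(\|y\|)$ and $\bar v\cdot v=0$, we obtain

$$\dot\xi=\lambda\Gamma\xi+O(\xi^2+|\xi\zeta|+|\zeta|^3),\qquad\dot\zeta=\Gamma'\zeta^3+O(\xi^2+|\xi\zeta|+\zeta^4),$$

where $\Gamma'=h^3(v_1^4+v_2^4)>0$. Hence there is a constant $C_0$ such that, for each fixed $N>0$,

$$\frac12\frac d{ds}(N\xi^2+\zeta^2)\ge N\lambda\Gamma\xi^2-C_0|\xi|\zeta^2+\Gamma'\zeta^4-o(\xi^2+\zeta^4).$$

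Choose $N$ with $4N\lambda\Gamma\Gamma'>C_0^2$. The right side is then positive in a punctured neighborhood of $0$. A trajectory starting at $\theta\ne0$ therefore cannot enter a sufficiently small sublevel set of $N\xi^2+\zeta^2$, so it stays bounded away from $0$.

*Periodic orbits.* The Poincaré–Bendixson theorem [16, Section 7.3] states that a nonempty compact forward limit set of a $C^1$ planar vector field is a periodic orbit if it contains no equilibrium. The three preceding steps verify these hypotheses. ∎

## Appendix C: Proof of Theorem 2

Use the generator of Appendix B with $q_j$ proportional to $1/a(B_j)$, so that $q_1a(B_1)=q_2a(B_2)=:a_0$. Let $P_r$ be a point mass at some $x_0$ outside both intervals $x_j([-3,3])$. Take $\Omega=[-1,1]$ and

$$f_\omega(x_0)=B_1-\epsilon_0\omega^2,\qquad f_\omega(x_j(y))=B_j+\epsilon\left(\omega v_jy-\frac{y^4}4\right)\quad(|y|\le2).$$

For small $\epsilon_0,\epsilon>0$, these expressions lie in $I$ for all $|y|\le3$. A partition of unity extends them to a smooth function on $\Omega\times\mathbb R$ with values in $I$.

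With $t_j=f_\omega(x_j(y_j))$,

$$V(\theta,\omega)=V_r(\omega)+\sum_jq_j\psi(t_j),\qquad V_r(\omega)=\phi(B_1-\epsilon_0\omega^2).$$

Since $V_r''=-2\epsilon_0\phi'+4\epsilon_0^2\omega^2\phi''$, we may fix $\epsilon_0$ so small that $V_r''<0$ on $\Omega$. Then choose $\epsilon$ so small that, for all $|y_1|,|y_2|\le2$, we have $\partial_\omega^2V<0$ on $\Omega$ and $\partial_\omega V(\theta,-1)>0>\partial_\omega V(\theta,1)$.

The maximizer $\xi(\theta)$ is then unique and lies in $(-1,1)$. It is smooth by the implicit function theorem, and it solves

$$V_r'(\xi)=\epsilon\sum_jq_ja(t_j)v_jy_j .$$

The left side has the sign of $-\xi$, which gives condition 3 of Lemma 1. Linearizing at $y=0$ gives condition 2 with $\lambda=\epsilon a_0/|V_r''(0)|$.

The flow (2) is (5) with $\beta_j=\epsilon q_jb(t_j)$. Thus $\beta_2(0)/\beta_1(0)=c(B_2)/c(B_1)>\tau^2$, and Lemma 1 gives (b). When $b$ is replaced by $a$, the flow is $\dot\theta=-\nabla\Phi$ and still has the form (5), so Lemma 1 gives (a). ∎

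## Appendix D: Proof of Theorem 3

**The problem.** Let $p=\sigma(L)$, $q=1-p$ and $\epsilon=(p-q)/8$. Use the generator of Appendix B with $q_1=q$ and $q_2=p$. Let $P_r$ put mass $p/2$ on each of $x_1(\pm3)$ and mass $q/2$ on each of $x_2(\pm3)$. With $\varsigma_1=1$ and $\varsigma_2=-1$, choose smooth features on $\mathbb R$ such that

$$(g_0,g_1)(x_j(\pm3))=(\varsigma_j,\pm1),\qquad(g_0,g_1)(x_j(y))=\left(\varsigma_j-\frac{\epsilon y^4}4,\ \epsilon v_jy\right)\quad(|y|\le2).$$

None of these choices depends on the losses.

**The best response.** Fix a standard loss, so that $a(t)=\phi'(-t)$ is increasing. Put $H(t)=p\phi(t)+q\phi(-t)$. Then $H''<0$ and $H'(B)=0$, where $B=\Lambda^{-1}(L)>0$. It follows that $H(t)\to-\infty$ as $|t|\to\infty$. With $t_j=f_w(x_j(y_j))$,

$$V(\theta,w)=\tfrac12H(w_0+w_1)+\tfrac12H(w_0-w_1)+q\phi(-t_1)+p\phi(-t_2).\tag{8}$$

This function has negative definite Hessian in $w$. Since $\phi\le0$, it tends to $-\infty$ as $\|w\|\to\infty$, uniformly in $\theta$. Its maximizer $w(\theta)$ is therefore unique, bounded and smooth.

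At $\theta=0$ the last two terms of (8) sum to $H(w_0)$, so $w(0)=(B,0)$. The equation $H'(B)=0$ reads

$$q_1a(B)=q_2a(-B)=:a_0 .$$

**Claim.** *On $\Theta$ we have $w_0>|w_1|$.*

Put $u=w_0+w_1$ and $u'=w_0-w_1$. We must show that both are positive. We have $\varsigma_jt_j=A_ju+A_j'u'$, where

$$A_j,\ A_j'=\tfrac12\left(1-\varsigma_j\epsilon y_j^4/4\pm\varsigma_j\epsilon v_jy_j\right)\in\left[\tfrac12-\epsilon,\ \tfrac12+\epsilon\right].$$

With $X=qa(t_1)$ and $Y=pa(t_2)$, the first-order conditions are

$$\tfrac12H'(u)=A_1X-A_2Y,\qquad\tfrac12H'(u')=A_1'X-A_2'Y.\tag{9}$$

Suppose that $u'\le0$. Then $\phi'(-u')\le\phi'(u')$, so the second equation gives

$$A_1'X-A_2'Y\ge\tfrac12(p-q)\,\phi'(u')>0.\tag{10}$$

*Case 1: $u\le0$.* Then $t_1\le0\le t_2$, so $a(t_1)\le a(t_2)$ and

$$A_1'X-A_2'Y\le a(t_2)\left[q\left(\tfrac12+\epsilon\right)-p\left(\tfrac12-\epsilon\right)\right]=a(t_2)\left(\epsilon-\tfrac{p-q}2\right)<0.$$

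This contradicts (10).

*Case 2: $u>0$.* Then $t_1\le u$ and $u'\le-t_2\le u$. Since $\phi'$ is decreasing,

$$H'(u)=p\phi'(u)-q\phi'(-u)\le Y-X,\qquad Y=p\phi'(-t_2)\le\phi'(u').$$

The first equation in (9) now gives $(A_1+\tfrac12)X\le(A_2+\tfrac12)Y$, and hence $X\le\frac{1+\epsilon}{1-\epsilon}Y$. Therefore

$$A_1'X-A_2'Y\le\left[\frac{1+\epsilon}{1-\epsilon}\left(\tfrac12+\epsilon\right)-\left(\tfrac12-\epsilon\right)\right]Y=\frac{3\epsilon}{1-\epsilon}\,Y\le\frac37(p-q)\,\phi'(u').$$

This again contradicts (10).

Thus $u'>0$. The argument used only the bounds on the four coefficients, so exchanging $u$ and $u'$ gives $u>0$. This proves the claim.

**Parts (a) and (b).** The generator's field is

$$F(\theta,w)=\epsilon\sum_jq_jb(t_j)\,(w_1v_j-w_0y_j^3)\,n_j.\tag{11}$$

At $w=w(\theta)$ it has the form (5), with $\xi=w_1/w_0$ and $\beta_j=\epsilon w_0q_jb(t_j)$. The claim gives $\beta_j>0$ and condition 1 of Lemma 1. Next,

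$$\partial_{w_1}V=\tfrac12\big[H'(w_0+w_1)-H'(w_0-w_1)\big]-\epsilon\sum_jq_ja(t_j)v_jy_j\tag{12}$$

vanishes at $w(\theta)$. The bracket has the sign of $-w_1$, which gives condition 3. Linearizing (12) gives condition 2 with $\lambda=\epsilon a_0/(B|H''(B)|)$. Finally,

$$\frac{\beta_2(0)}{\beta_1(0)}=\frac{p\,b(-B)}{q\,b(B)}=e^LS(L).$$

Lemma 1 now proves (b). It also proves (a), since the flow is $\dot\theta=-\nabla\Phi$ when $b=a$.

**Part (c).** At an equilibrium, strict concavity gives $w=w(\theta)$, and then Lemma 1 gives $\theta=0$. By (11) and (12), the linearized flow at $(0,(B,0))$ induces the closed system

$$\frac d{ds}\begin{pmatrix}v\cdot y\\ w_1\end{pmatrix}=\begin{pmatrix}0&-\Gamma/B\\-\eta\epsilon a_0&\eta H''(B)\end{pmatrix}\begin{pmatrix}v\cdot y\\ w_1\end{pmatrix},$$

with $\Gamma>0$ as in (6). The determinant is $-\eta\epsilon a_0\Gamma/B<0$, so this matrix has a positive real eigenvalue. It represents a quotient of the full linearization, which therefore has the same eigenvalue. ∎

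## Appendix E: Proof of Theorem 4

**The generator.** Put $r=\|\theta\|^2$, and define the unit vector

$$\iota(\theta)=\tfrac1{\sqrt2}\left(\cos\sqrt2\theta_1,\ \sin\sqrt2\theta_1,\ \cos\sqrt2\theta_2,\ \sin\sqrt2\theta_2\right).$$

Its Jacobian $E$ satisfies $E^{\mathsf T}E=I_2$ and $E^{\mathsf T}\iota=0$. For a smooth field $W:\mathbb R^2\to\mathbb R^2$ with $W(0)=0$, to be chosen below, let

$$G_\theta(z)=z-r\iota+\left(\iota\cdot z-\tfrac r2\right)EW(\theta)+\tfrac r2\,\bar\epsilon\,EW(\theta),\qquad \bar\epsilon=0 .$$

That is, $G_\theta(z)=z-r\iota+U\,EW$ with $U=\iota\cdot z-r/2$. The component of its mean along $\iota$ is $-r$, and the full mean is $-r\iota-\tfrac r2EW$, of norm $r\sqrt{1+\|W\|^2/4}$. We first prove (a) and (b) with $r$ in place of $\|\mu(\theta)\|$, and then adjust the construction so that $\|\mu(\theta)\|=\|\theta\|^2$.

**The best response.** The variable $U=\iota\cdot Z-r/2$ has law $\mathcal N(-r/2,1)$, and its density satisfies $\varrho(-u)=e^{ru}\varrho(u)$. By (1), $a(\alpha_Dru)=e^{ru}a(-\alpha_Dru)$. So $a(\alpha_Dru)\varrho(u)$ is even, and

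$$\mathbb E[a(\alpha_DrU)\,U]=0.\tag{13}$$

We claim that the unique optimal logit is $f^*(x)=\alpha_Dr\,(\iota\cdot x+r/2)$. For $\alpha_D\le1$ the objective is strictly concave on affine functions, so it suffices to check stationarity. The losses and their derivatives grow at most exponentially, which justifies differentiating under the expectations. The derivative of $V$ at $f^*$ in an affine direction $g$ is

$$\mathbb E_{X\sim P_r}\big[a(-f^*(X))\,g(X)\big]-\mathbb E\big[a(\alpha_DrU)\,g(G_\theta(Z))\big].$$

Note that $\iota\cdot X+r/2$ has the law of $-U$. We check three kinds of direction, which together span the affine functions.

- For $g=1$, the two terms are equal.
- For $g(x)=\iota\cdot x+r/2$, both terms vanish by (13).
- For $g(x)=e\cdot x$ with $e\perp\iota$, the first term vanishes by independence. In the second, $g(G_\theta(Z))=e\cdot Z+U\,e\cdot EW$, so it vanishes by independence and (13).

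**The flow.** Differentiating $\iota\cdot EW=0$ gives $\iota\cdot\partial_i(EW)=-W_i$. Hence $\iota\cdot\partial_iG_\theta(Z)=-\partial_ir-UW_i$, and (2) becomes

$$\dot\theta=\alpha_Dr\,\bar b(r)\,\big(-\nabla r+T(r)\,W(\theta)\big),\tag{14}$$

where $\bar b(r)=\mathbb E\,b(\alpha_DrU)>0$ and $T(r)=-\mathbb E[b(\alpha_DrU)\,U]/\bar b(r)$. If $b=a$, then $T=0$ by (13).

For an NS loss, $b(t)$ is $\sigma'(t)$ times the nonincreasing function $\sigma(t)^{-1/\alpha_G}$. Reweighting a distribution by a nonincreasing function cannot increase its mean. Also, $\sigma'$ is even, at most $1$, and decreasing on $[0,\infty)$. For $r>0$ and $\alpha_D\le1$ these facts give

$$T(r)\ge\frac{-\mathbb E[\sigma'(\alpha_DrU)\,U]}{\mathbb E\,\sigma'(\alpha_DrU)}\ge\int_0^\infty u\,\sigma'(ru)\,\big(\varrho(-u)-\varrho(u)\big)\,du=:\nu(r)>0.\tag{15}$$

The function $\nu$ is continuous and does not depend on $(\alpha_D,\alpha_G)$.

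**Normalizing the mean.** The derivations of (13)–(15) used only that $r\ge0$ is a smooth function of $\theta$, that $\iota$ is a unit vector, and that the shear vector $EW$ is orthogonal to $\iota$ and satisfies $E^{\mathsf T}(EW)=W$. For $N\geq1$, replace $\iota(\theta)$ by $\iota(N\theta)$, whose Jacobian $E_N$ satisfies $E_N^{\mathsf T}E_N=N^2I_2$, and replace the shear vector by $N^{-2}E_NW$. These properties persist, so (14) and (15) still hold.

Write $\rho=\|\theta\|^2$ and $\theta^\perp=(-\theta_2,\theta_1)$. Take

$$W(\theta)=h(\rho)\,(\theta+\theta^\perp),\qquad r=\rho\left(1+\frac{\rho\,h(\rho)^2}{2N^2}\right)^{-1/2},$$

where $h\ge0$ is smooth, vanishes for $\rho\ge2R$, and equals $5/\min_{[1/(2R),\,R]}\nu$ on $[1/R,R]$. The mean now has norm $r\sqrt{1+\|W\|^2/(4N^2)}=\rho$, as required, and $G_0(z)=z$. Since $h$ has compact support, we can fix $N$ so large that $\rho/2\le r\le\rho$ and $\tfrac12\le r'(\rho)\le2$ for all $\rho\ge0$.

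**Conclusion of the proof.** By (14), $\rho$ satisfies the autonomous equation

$$\dot\rho=2\alpha_D\,r\rho\,\bar b(r)\,\big(T(r)h(\rho)-2r'(\rho)\big),$$

and the angular velocity of $\theta$ is $\alpha_Dr\,\bar b(r)\,T(r)h(\rho)$.

If $b=a$, then $T=0$ and $\dot\rho<0$ for all $\rho>0$. Hence $\rho\to0$, which proves (a).

For an NS loss, (15) gives $Th\ge5>2r'$ on $[1/R,R]$, so $\dot\rho>0$ there. For $\rho\ge2R$ we have $\dot\rho<0$. Every solution with $\rho(0)\ge1/R$ therefore converges monotonically to some $\rho_\infty\in(R,2R)$ at which $Th=2r'>0$. The angular velocity is positive on the circle $\|\theta\|^2=\rho_\infty$. This circle is thus a periodic orbit and is the forward limit set of the trajectory, which proves (b). ∎
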